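# Data-Driven Control of Hidden Nodes: A Sharp Threshold for Gaussian Undirected Networks with Disjoint Actuators and Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal controls of an unknown linear network can be computed from experiments when the cost involves only inputs and measured nodes. We ask when the cost can also include the hidden nodes. We consider noiseless data from an undirected network of unknown size $n$, with $m$ actuators and $p$ sensors on disjoint nodes. The answer depends on whether two positive semidefinite quadratic forms, one on the actuators and one on the sensors, can agree on every eigenvector. For Gaussian weights and $m,p$ of order $\sqrt n$, we prove a sharp transition across an explicit curve in the $(m,p)$ plane. On one side, a convex program recovers the full-state optimal control exactly. On the other, no amount of data determines it, and without a prior bound on the weights no input guarantees a finite approximation factor. In this ensemble, $(1+o(1))\sqrt{8n}$ actuators and sensors in total are necessary and sufficient, and an even split is best. If $n$ is known exactly, this number is halved.

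## I. Introduction

Experiments on a large network usually reach a small fraction of its nodes. The remaining nodes still respond to every input, and their activity matters. For instance, a linear model is reliable only while the whole state stays near its operating point, and point-to-point controls can produce large excursions [1].

Baggio, Bassett and Pasqualetti [2] showed that optimal point-to-point controls can be computed exactly from input–output data, with no knowledge of the network or its size. Their formulas apply even when hidden nodes make reconstruction impossible [3]. Their cost, however, penalizes only the inputs and the measured outputs. Related data-driven formulas use state measurements [4–6]. Optimally designed input–output experiments identify a system only up to a change of coordinates [7], which does not preserve the norm of the state.

Symmetry of the network helps. It leaves one unknown scale per mode, and a node that is both actuated and measured generically fixes these scales. Such nodes are used in structural dynamics [8] and in the identification of undirected networks [9]. The difficulty caused by disjoint sources and receivers is familiar from inverse problems for the wave equation [10]. To our knowledge, the number of disjoint actuators and sensors that a network of unknown topology requires has not been determined.

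In this paper we determine this number for random undirected networks, and so locate a limit to extending the results of [2] from outputs to states. We first reduce the control question to a semidefinite feasibility problem. We then find the threshold of that problem for orthogonally invariant random weights.

The feasibility problem is a two-sided relative of ellipsoid fitting [11], whose threshold was established approximately in [12] and exactly in [13–15]. Those theorems do not answer our question. Fitting one ellipsoid on each side requires $n<\min(m,p)^2/4$, which is half of the true threshold when $m=p$, and the failure of such a fit implies no obstruction to control. Our probabilistic proofs do adapt their methods: the Gaussian comparison of [12, 16], the conditioning on spectral spikes of [13], and the passage from approximate to exact fits of [14], whose interpolation theorem we use.

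## II. Results

### A. Network dynamics and full-state optimal control

We consider the dynamics

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0. \tag{1}$$

Throughout, a *network* has a real symmetric matrix $A\in\mathbb R^{n\times n}$, with self-loops and weights of either sign allowed. The columns of $B$ select $m$ actuated nodes, and the rows of $C$ select $p$ other nodes. We call these $m+p$ nodes the *terminals*. Given $T$, $R\succ0$ and a reachable target $y_{\rm f}$, the problem is

$$\min_u\ J(u)=\sum_{t=1}^T\|x(t)\|^2+u^{\mathsf T}Ru\qquad\text{s.t. (1) and }y(T)=y_{\rm f}, \tag{2}$$

where $u$ stacks $u(0),\dots,u(T-1)$.

Two networks, possibly of different sizes, are *indistinguishable* if $CA^jB=C'A'^jB'$ for all $j\ge0$. Equivalently, they agree in every experiment. The data *determine the optimal controls* if, for all $T,R,y_{\rm f}$, every network indistinguishable from the true one has the same solution of (2).

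Given any upper bound $\bar n$ on the size, $m$ impulse experiments of length $2\bar n$ determine all the matrices $CA^jB$ [17]. Our positive results therefore need only finite data when such a bound is available. The negative results in Section II.B hold for every $\bar n\ge n+m+p$.

### B. Learning the cost of hidden nodes from data

#### 1. Certificates and a data-driven formula

Let $A$ have eigenvalues $\lambda_k$ and orthonormal eigenvectors $q_k$. Put $b_k=B^{\mathsf T}q_k$ and $c_k=Cq_k$. A *certificate* is a pair $X\succeq0$, $Y\succeq0$ such that

$$b_k^{\mathsf T}Xb_k=c_k^{\mathsf T}Yc_k,\qquad k=1,\dots,n. \tag{3}$$

It is *strict* if these $n$ numbers are positive.

The data give the poles and residues of

$$C(zI-A)^{-1}B=\sum_k\frac{c_kb_k^{\mathsf T}}{z-\lambda_k}.$$

Factor each residue arbitrarily as $\hat c_k\hat b_k^{\mathsf T}$, and consider the convex feasibility problem

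$$s_k>0,\qquad \sum_ks_k\hat b_k\hat b_k^{\mathsf T}\preceq I,\qquad \sum_ks_k^{-1}\hat c_k\hat c_k^{\mathsf T}\preceq I. \tag{4}$$

**Theorem 1.** *Assume that the $\lambda_k$ are distinct and that all $b_k,c_k$ are nonzero.*

*(a) Suppose a strict certificate exists. Then (4) has a unique solution, and every indistinguishable network, of any size, satisfies*

$$\|x(t)\|^2=\sum_ks_k\Big(\sum_{j<t}\lambda_k^{t-1-j}\,\hat b_k^{\mathsf T}u(j)\Big)^2 \tag{5}$$

*for all inputs. In particular, the data determine the optimal controls.*

*(b) Suppose the only certificate is $(0,0)$. Fix $T$, $R$, and a target $y_{\rm f}\ne0$ that remains reachable in $T$ steps when any one actuator is switched off. Then every input $u$ reaching $y_{\rm f}$ satisfies*

$$\sup\frac{J'(u)}{J'_{\min}}=\infty. \tag{6}$$

*The supremum is over indistinguishable networks with $n+m+p$ nodes, and $J'$, $J'_{\min}$ are their cost and optimal value in (2). Moreover, there are two such networks with different optimal inputs whose matrices are arbitrarily close to $A\oplus0$.*

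In case (a), substituting (5) into (2) gives a quadratic program built from data alone. The certificate itself need not be computed. Case (b) applies to every method and every experiment design, adaptive or not, because all the networks involved produce the same data.

#### 2. A sharp threshold in random networks

A *random network* has fixed disjoint terminals and a matrix $A$ whose law has a density and is invariant under orthogonal conjugation. The main example is the Gaussian orthogonal ensemble, with any scaling. Almost surely, the hypotheses of Theorem 1 hold, and the reachability condition in (b) holds for all targets when $m\ge2$ and $T\ge1+\lceil p/(m-1)\rceil$ (Methods).

Let $\sigma(x)=\sqrt{(4-x^2)_+}/(2\pi)$ be the semicircle density, and define

$$n_*(m,p)=\frac12\min_{\theta\in\mathbb R}\int\Big[m\big(\sqrt m\,x+\theta\big)_+^2+p\big(\sqrt p\,x-\theta\big)_+^2\Big]\sigma(x)\,dx. \tag{7}$$

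This function is symmetric and homogeneous of degree two. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

**Theorem 2.** *Consider random networks with $m/\sqrt n\to\alpha_1$ and $p/\sqrt n\to\alpha_2$, where $\alpha_1,\alpha_2\in(0,\infty)$.*

*(a) If $n_*(\alpha_1,\alpha_2)>1$, then w.h.p. a strict certificate exists.*

*(b) If $n_*(\alpha_1,\alpha_2)<1$, then w.h.p. the only certificate is $(0,0)$.*

Thus, in this regime, $n_*(m,p)$ is the critical network size. Below it, problem (2) can be solved exactly from data. Above it, (6) holds.

#### 3. Minimum number of terminals

The threshold satisfies $n_*(m,p)\le(m+p)^2/8$, with equality exactly when $m=p$ (Supplement, Section 2).

**Corollary 3.** *Fix $\varepsilon>0$ and consider random networks. If $\min(m,p)\ge(1+\varepsilon)\sqrt{2n}$, then w.h.p. a strict certificate exists. If $m+p\le(1-\varepsilon)\sqrt{8n}$, with any split between actuators and sensors, then w.h.p. the only certificate is $(0,0)$ and the data do not determine the optimal controls.*

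### C. The value of knowing the network size

The formulas of [2] do not use $n$. For the full-state problem, knowing $n$ exactly changes the answer.

**Proposition 4.** *Consider a random network, and admit as alternatives only networks with exactly $n$ nodes. Almost surely, the data determine the optimal controls if $p(p+1)/2\ge n$, and do not determine them if $m(m+1)/2+p(p+1)/2<n$.*

With known size, the least number of terminals is therefore $(1+o(1))\sqrt{2n}$, attained with one actuator. An uncertainty of order $\sqrt n$ in the size already doubles it.

## III. Discussion

For the output cost of [2], enough data always give the exact optimum. For the full-state cost with disjoint terminals, the number of terminals imposes a second limit, which more experiments cannot remove. When a strict certificate exists, the data determine the network up to an orthogonal change of coordinates and a part that the inputs never excite. They then also give the nonzero eigenvalues of the full controllability Gramian.

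These results have several limitations.

- The data are noiseless, and we prove no robustness bound.
- Symmetry is essential. If directed alternatives are allowed, one can attach a hidden sink to any node without changing any output.
- Disjointness is essential to the lower bound. A node that is both actuated and measured gives a rank-one solution of (3).
- The infinite ratio in (6) uses unbounded weights. Under a known bound on $\|A\|$ the ratio is finite, and what we prove is only that the exact optimum is undetermined.
- Theorem 2 uses uniformly distributed eigenvectors. It does not cover the Erdős–Rényi networks simulated in [2], or the critical curve itself.

## IV. Methods

### A. Modal coordinates and random networks

The matrix $[B\ \,C^{\mathsf T}]$ has orthonormal columns, so

$$\sum_kb_kb_k^{\mathsf T}=I,\qquad\sum_kc_kc_k^{\mathsf T}=I,\qquad\sum_kc_kb_k^{\mathsf T}=CB=0. \tag{8}$$

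Conversely, any triple with $A$ symmetric and $[B\ \,C^{\mathsf T}]$ orthonormal becomes a network after an orthogonal change of coordinates. This change preserves (2).

Let $d=m+p$ and $v_k=(b_k;c_k)\in\mathbb R^d$. For a random network the eigenvector matrix is Haar distributed, up to signs that do not affect (3). We may therefore take

$$v_k=Lg_k/\sqrt n,\qquad L=(GG^{\mathsf T}/n)^{-1/2}, \tag{9}$$

where $G=[g_1\cdots g_n]$ is a $d\times n$ standard Gaussian matrix.

For the reachability claim, switch off one actuator. Consider disjoint paths that start at the other $m-1$ actuators and cover the sensors, with at most $T-1$ sensors on each path. Their output controllability matrix has a triangular nonsingular $p\times p$ submatrix. The corresponding minor is thus a nonzero polynomial in $A$, and it is almost surely nonzero.

### B. Results used from the literature

For a closed subset $S$ of a Euclidean unit sphere, let $w(S)=\mathbb E\sup_{z\in S}\langle\Gamma,z\rangle$, where $\Gamma$ is standard Gaussian. Let $\mathcal G$ be a standard Gaussian linear map into $\mathbb R^N$.

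**(F1)** (Gordon [18].) With probability at least $1-e^{-\tau^2/2}$, we have $\min_{z\in S}\|\mathcal Gz\|\ge\sqrt{N-1}-w(S)-\tau$.

**(F2)** ([19, Theorem I and Proposition 10.2].) Let $S$ be the set of unit vectors of a closed convex cone in dimension $O(N)$. If $w(S)\ge(1+\varepsilon)\sqrt N$ for a fixed $\varepsilon>0$, then $\ker\mathcal G$ meets $S$ with probability tending to one as $N\to\infty$.

**(F3)** (Koehler and Sohn [14, Theorem 1.9], Gaussian case.) Let $h_1,\dots,h_n$ be independent standard Gaussian vectors in $\mathbb R^p$, with $n/p^2\to\alpha\in(0,1/2)$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^n$. There is a constant $K$ such that, w.h.p., every $y\perp\mathbf 1$ equals $\Pi(h_k^{\mathsf T}\Delta h_k/\sqrt p)_k$ for a symmetric $\Delta$ with

$$\|\Delta\|\le K\Big(\frac{\|y\|_2}{p}+\frac{(\log p)^4}{\sqrt p}\|y\|_\infty\Big).$$

The statement in [14] concerns $y$ in the range of this map. That range is $\mathbf 1^\perp$, because the matrices $h_kh_k^{\mathsf T}$ are almost surely linearly independent.

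We also use the semicircle law and standard tools from [20]: Gaussian concentration, symmetrization and contraction, and norm bounds for Gaussian and Wishart matrices.

# Supplement

For $\xi\in\mathbb R^n$, write $\Phi(\xi)=\sum_k\xi_kb_kb_k^{\mathsf T}$ and $\Psi(\xi)=\sum_k\xi_kc_kc_k^{\mathsf T}$. Functions of vectors act entrywise.

## 1. Proof of Theorem 1

**Part (a).** Let $w_k>0$ be the common value in (3). By (8), $\sum_kw_k=\operatorname{tr}X=\operatorname{tr}Y$. Define the unit vectors

$$e_k=X^{1/2}b_k/\sqrt{w_k},\qquad f_k=Y^{1/2}c_k/\sqrt{w_k}.$$

Let $(A',B',C')$ be indistinguishable from $(A,B,C)$, and let $E_k$ be the spectral projection of $A'$ at $\lambda_k$. Comparing residues gives $C'E_kB'=c_kb_k^{\mathsf T}$. Put $B_k=E_kB'X^{1/2}$ and $C_k=E_kC'^{\mathsf T}Y^{1/2}$. Then

$$w_k=\langle C_kf_k,B_ke_k\rangle\le\tfrac12\big(\|B_k\|_F^2+\|C_k\|_F^2\big).$$

The right sides sum to at most $(\operatorname{tr}X+\operatorname{tr}Y)/2=\sum_kw_k$. Hence equality holds for every $k$. This forces

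$$B_k=\sqrt{w_k}\,q_k'e_k^{\mathsf T},\qquad C_k=\sqrt{w_k}\,q_k'f_k^{\mathsf T}$$

for a unit vector $q_k'$ in the range of $E_k$. Since $C_k^{\mathsf T}B'=Y^{1/2}c_kb_k^{\mathsf T}=\sqrt{w_k}f_kb_k^{\mathsf T}$, we obtain $q_k'^{\mathsf T}B'=b_k^{\mathsf T}$.

The isometry $S=\sum_kq_k'q_k^{\mathsf T}$ therefore satisfies $A'S=SA$ and $S^{\mathsf T}B'=B$. Both $B$ and $B'$ have unit columns, so $B'=SB$. Thus $x'(t)=Sx(t)$ for every input.

Now write $\hat b_k=a_kb_k$ and $\hat c_k=c_k/a_k$. By (8), $s_k=a_k^{-2}$ solves (4), and this choice gives (5). For any solution, pairing the inequalities in (4) with $X$ and $Y$ yields

$$\sum_kw_k\big(s_ka_k^2+(s_ka_k^2)^{-1}\big)\le2\sum_kw_k.$$

Hence $s_ka_k^2=1$ for all $k$.

**Part (b).** The subspace $\{(-\Phi(\xi),\Psi(\xi)):\xi\in\mathbb R^n\}$ contains a positive definite pair. Otherwise, separation would give a nonzero positive semidefinite pair orthogonal to it, which is a certificate.

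Fix such a $\xi$ and let $s=e^{\epsilon\xi}$. For small $\epsilon>0$,

$$S_B=I-\Phi(s)\succ0,\qquad S_C=I-\Psi(1/s)\succ0.$$

For a symmetric $m\times m$ matrix $N$, define

$$A'=\operatorname{diag}(\lambda_k)\oplus N\oplus0_{p\times p},\qquad
B'=\begin{bmatrix}(s_k^{1/2}b_k^{\mathsf T})_k\\ S_B^{1/2}\\0\end{bmatrix},\qquad
C'^{\mathsf T}=\begin{bmatrix}(s_k^{-1/2}c_k^{\mathsf T})_k\\0\\S_C^{1/2}\end{bmatrix}. \tag{10}$$

By (8), $[B'\ \,C'^{\mathsf T}]$ has orthonormal columns. Also $C'A'^jB'=CA^jB$ for all $j$. So (10) defines an indistinguishable network with $n+m+p$ nodes.

Let $u$ reach $y_{\rm f}\neq0$. Since $CB=0$, we have $u_i(t)\ne0$ for some actuator $i$ and some $t\le T-2$. Let $e$ be the normalized $i$-th column of $S_B^{-1/2}$, and take $N=\nu ee^{\mathsf T}$. The component $h$ of the middle block of the state along $e$ obeys

$$h(t+1)=\nu h(t)+\gamma u_i(t),\qquad\gamma>0.$$

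So $h(T)$ is a nonconstant polynomial in $\nu$, and $J'(u)\to\infty$ as $\nu\to\infty$. An input that reaches $y_{\rm f}$ without actuator $i$ has $h\equiv0$, and its cost does not depend on $\nu$. This proves (6).

Finally, apply this argument to the optimal input $u$ of (10) with $N=0$. The first-order optimality conditions for $u$ are polynomial in $\nu$ and fail for large $\nu$. They therefore fail for all but finitely many $\nu$. As $\epsilon,\nu\to0$, (10) tends to the true network in modal coordinates, padded with zeros. The changes to node coordinates can be chosen to converge as well, so the network matrices tend to $A\oplus0$. ∎

**Remark.** If the only certificate is zero, the data fail to determine the optimal controls also when $m=1$. Take $T=n+1$, any $y_{\rm f}\ne0$, and $N=\nu$ in (10). Let $u$ be optimal for $\nu=0$. By controllability there is an input $z$ with $z(0)=1$ and zero final output. If $t_0\le T-2$ is the first time at which $u\neq0$, the derivative of $J'$ at $u$ along $z$ is a polynomial in $\nu$ with leading term $2S_Bu(t_0)\nu^{2T-2-t_0}$. So $u$ is not optimal for all $\nu$.

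## 2. The threshold function and Corollary 3

When $m=p$, the integral in (7) is convex and even in $\theta$. Hence $n_*(p,p)=p^2/2$.

Let $m\le p$, $\theta\ge0$ and $\mu=\int x_+\sigma(x)\,dx=4/(3\pi)$. The integral in (7) equals

$$\frac{m^2+p^2}{2}-2\mu\theta\big(p^{3/2}-m^{3/2}\big)+\frac{(m+p)\theta^2}{2}+\varrho_m-\varrho_p,$$

where $\varrho_a=\sqrt a\int_0^\theta(\theta-y)^2\sigma(y/\sqrt a)\,dy$ is nondecreasing in $a$. Drop $\varrho_m-\varrho_p\le0$, minimize over $\theta$, and use $(p^{3/2}-m^{3/2})^2\ge(p-m)^2(p+m)$. This gives

$$n_*(m,p)\le\frac{(m+p)^2}{8}-\Big(\mu^2-\frac18\Big)(p-m)^2,\qquad\text{with }\mu^2>\frac18. \tag{11}$$

We now deduce Corollary 3 from Theorem 2. A certificate for subsets of the terminals extends by zeros to all the terminals, with the same values in (3). For the first claim, keep $\lceil(1+\varepsilon)\sqrt{2n}\rceil$ terminals of each kind and apply Theorem 2(a).

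For the second claim, pass to any subsequence on which $m/\sqrt n$ and $p/\sqrt n$ converge. Add terminals so that both limits are positive and their sum is still below $\sqrt8$. Then (11) and Theorem 2(b) exclude nonzero certificates. Theorem 1(b) and the Remark finish the proof. ∎

## 3. Comparison with a Gaussian model

In Sections 3–5 we have $m\asymp p\asymp d\asymp\sqrt n$. The letters $K,c$ denote positive constants independent of $n$. For a symmetric $d\times d$ matrix $Z$, let $\|Z\|$ and $\|Z\|_*$ be its operator and nuclear norms, and put $|Z|=\|Z\|_F/\sqrt d$. Define the cone

$$\mathcal Q=\{(-X)\oplus Y:\ X\succeq0,\ Y\succeq0\}.$$

The nuclear norm is linear on $\mathcal Q$. Certificates are the matrices $Z\in\mathcal Q$ with $v_k^{\mathsf T}Zv_k=0$ for all $k$. By (8), $\sum_kv_k^{\mathsf T}Zv_k=\operatorname{tr}Z$.

In the representation (9), w.h.p.

$$\|L-I\|\le Kd^{-1/2},\qquad\max_k\|g_k\|^2\le2d. \tag{12}$$

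Define the residuals and the loss

$$r_k(Z)=\frac{g_k^{\mathsf T}Zg_k-\operatorname{tr}Z}{\sqrt d},\qquad\ell(Z,\beta)=\frac1n\sum_k|r_k(Z)+\beta|.$$

Each $r_k(Z)$ is centered, with variance $2|Z|^2$, fourth moment at most $60|Z|^4$, and subexponential tails on the scale $|Z|$.

Let $\Gamma,\Gamma_1,\dots,\Gamma_n$ be independent standard Gaussian vectors in the space of symmetric matrices with the Frobenius inner product. The variables $\tilde r_k(Z)=\sqrt{2/d}\,\langle\Gamma_k,Z\rangle$ have the same covariance as the $r_k(Z)$. Let $\tilde\ell$ be the corresponding loss.

Put $\Lambda=\sup_{|Z|\le1}\ell(Z,0)$. Symmetrization and contraction, with random signs $\varepsilon_k$, give

$$\mathbb E\Lambda\le\sqrt2+\frac2n\,\mathbb E\Big\|\sum_k\varepsilon_k(g_kg_k^{\mathsf T}-I)\Big\|_F\le\sqrt2+2\sqrt{\frac{d(d+1)}n}\le K. \tag{13}$$

The same bound holds in the Gaussian model. The next lemma follows the approach of [12, 16].

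**Lemma 5.** *Let $\mathcal K=\mathcal K_n$ be nonempty deterministic compact sets of pairs $(Z,\beta)$ with $|Z|\le K$, $|\beta|\le K$ and $\|Z\|\le d^{1/4}$. Then $\mathbb E\min_{\mathcal K}\ell-\mathbb E\min_{\mathcal K}\tilde\ell\to0$.*

*Proof.* Take an $\eta$-net $\mathcal F\subset\mathcal K$ for the norm $|Z|+|\beta|$, with $\log\#\mathcal F\le K_\eta n$. By (13), restricting to $\mathcal F$ changes each expectation by $O(\eta)$. For $\gamma>0$, the minimum over $\mathcal F$ is within $K_\eta/\gamma$ of

$$-\frac1{\gamma n}\log\sum_{(Z,\beta)\in\mathcal F}\exp\Big(-\gamma\sum_k|r_k(Z)+\beta|\Big).$$

Replace $r_k$ by $\tilde r_k$ one index at a time. Conditionally on the other indices, one replacement changes the expectation by $(\gamma n)^{-1}(\mathbb E\log U-\mathbb E\log\tilde U)$. Here

$$U=\int e^{-\gamma|r_k(Z)+\beta|}\,d\pi(Z,\beta)$$

for some probability measure $\pi$ on $\mathcal F$, and $\tilde U$ is defined with $\tilde r_k$. We claim that $\mathbb E\log U-\mathbb E\log\tilde U\to0$ uniformly in $\pi$.

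For $\|Z\|=O(d^{1/4})$, diagonalizing $Z$ gives

$$\mathbb Ee^{ir_k(Z)}=\exp\big(-|Z|^2+O(|Z|^2d^{-1/4})\big).$$

Fix $j$ and consider any sequence of $j$-tuples from $\mathcal K$. Along a subsequence, their covariances and offsets $\beta$ converge. Since $r_k$ is linear, the formula above shows that $(r_k(Z_i))_{i\le j}$ and $(\tilde r_k(Z_i))_{i\le j}$ have the same Gaussian limit. Expanding $U^j$ as an integral over $j$-tuples gives $\mathbb EU^j-\mathbb E\tilde U^j\to0$ uniformly in $\pi$.

Both variables lie in $[0,1]$. By polynomial approximation, the same conclusion holds for the continuous function $\min(-\log U,M)$, for each fixed $M$. Jensen's inequality gives

$$0\le-\log U\le\gamma\int|r_k(Z)+\beta|\,d\pi.$$

The right side has bounded second moment, and likewise for $\tilde U$. The truncation error is therefore $O(1/M)$, which proves the claim.

Sum over $k$. Then let $n\to\infty$, $\gamma\to\infty$ and $\eta\to0$, in this order. ∎

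We next identify the Gaussian width that produces (7). Put $\psi=n_*(\alpha_1,\alpha_2)$, let $\theta_0$ attain the corresponding minimum, and set $\theta=n^{1/4}\theta_0/\sqrt2$. Write the diagonal blocks of $\Gamma$ as $-\Gamma_B$ and $\Gamma_C$, and define

$$Z_0=\big(-(\Gamma_B+\theta I)_+\big)\oplus(\Gamma_C-\theta I)_+\in\mathcal Q.$$

Then

$$\langle\Gamma,Z\rangle\le\langle Z_0,Z\rangle+\theta\operatorname{tr}Z\quad\text{for all }Z\in\mathcal Q,\text{ with equality at }Z=Z_0. \tag{14}$$

The empirical spectra of $\Gamma_B/\sqrt{m/2}$ and $\Gamma_C/\sqrt{p/2}$ converge to $\sigma$. Consequently,

$$\|Z_0\|_F^2/n\to\psi,\qquad\operatorname{tr}Z_0/d^{3/2}\to0 \tag{15}$$

in probability and in mean. The second limit is the stationarity condition for $\theta_0$. Also $\|Z_0\|\le K\sqrt d$ w.h.p.

## 4. Proof of Theorem 2(a)

Assume $\psi>1$. The certificate problem is symmetric in $m$ and $p$, so take $m\le p$. By (11), $1<\psi\le\alpha_2^2/2$. Thus $\lim n/p^2<1/2$, and (F3) applies to the last $p$ coordinates of the $g_k$.

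**Step 1: the Gaussian model.** For a small fixed $\eta>0$ and a large fixed $K_1$, define the compact convex sets

$$\mathcal K_\pm=\{Z=(-X)\oplus Y:\ \eta I\preceq X,Y\preceq K_1I,\ \ \pm\operatorname{tr}Z\ge\eta d/2\}.$$

By (15), w.h.p. $\mathcal K_+$ contains

$$Z_0/\sqrt d+\big(-(\eta d/m)I\big)\oplus(2\eta d/p)I.$$

The same holds for $\mathcal K_-$ with the factor $2$ moved to the other block. After Frobenius normalization, these matrices are within $O(\eta)$ of $Z_0/\|Z_0\|_F$. Since $\|\Gamma\|_F=O(d)$ w.h.p., (14) and (15) give

$$\sup_{Z\in\mathcal K_\pm}\frac{\langle\Gamma,Z\rangle}{\|Z\|_F}\ge\big(\sqrt\psi-O(\eta)-o(1)\big)\sqrt n\quad\text{w.h.p.}$$

The supremum is $1$-Lipschitz in $\Gamma$, so its mean obeys the same bound. For small $\eta$, (F2) shows that $\min_{\mathcal K_\pm}\tilde\ell(Z,0)=0$ w.h.p. This minimum has bounded second moment, so its mean tends to zero. By Lemma 5,

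$$\mathbb E\min_{\mathcal K_\pm}\ell(Z,0)\to0. \tag{16}$$

**Step 2: small residuals.** Let $Z_\pm$ attain the minimum in (16). Let $Z^{(k)}$ minimize the loss with term $k$ omitted, chosen independently of $g_k$. Comparing the two minimizations gives

$$|r_k(Z_\pm)|\le|r_k(Z^{(k)})|.$$

Hence $\mathbb Er_k(Z_\pm)^4\le K$, and $\max_k|r_k(Z_\pm)|\le K\log d$ w.h.p. By Hölder's inequality and (16),

$$\frac1n\sum_kr_k(Z_\pm)^2\le\ell(Z_\pm,0)^{2/3}\Big(\frac1n\sum_kr_k(Z_\pm)^4\Big)^{1/3}\to0$$

in probability. Define the norm

$$[y]=\frac{\|y\|_2}{d}+\frac{(\log d)^4}{\sqrt d}\|y\|_\infty.$$

We have shown that $[r(Z_\pm)]\to0$ in probability. Note that $[\Pi y]\le2[y]$.

**Step 3: passing from $g_k$ to $v_k$.** For any symmetric $Z$, put $E=LZL-Z$. By (12), $\|E\|\le Kd^{-1/2}\|Z\|$. Therefore

$$\|r(E)\|_\infty\le K\|Z\|,\qquad\|r(E)\|_1\le K\Lambda nd^{-1/2}\|Z\|.$$

Using $\|y\|_2^2\le\|y\|_1\|y\|_\infty$ and (13), we obtain w.h.p.

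$$[r(LZL)-r(Z)]\le o(1)\,\|Z\|\quad\text{for all }Z. \tag{17}$$

Let $\mathcal T(Z)=\Pi r(LZL)$. By (F3) and (17), for each $y\perp\mathbf1$ there is $\Delta$ with

$$\|\Delta\|\le K[y],\qquad[y-\mathcal T(0\oplus\Delta)]\le[y]/2.$$

Iterating on the remainder gives an exact solution of $\mathcal T(0\oplus\Delta)=y$ with $\|\Delta\|\le2K[y]$.

**Step 4: an exact certificate.** Apply Step 3 to $y=-\mathcal T(Z_\pm)$. By Step 2 and (17), the corrections satisfy $\|\Delta_\pm\|\to0$ in probability. So w.h.p. the matrices $Z_\pm'=Z_\pm+0\oplus\Delta_\pm$ satisfy

$$X,Y\succeq\eta I/2,\qquad\pm\operatorname{tr}Z_\pm'>0,\qquad\mathcal T(Z_\pm')=0.$$

The last equation says that $v_k^{\mathsf T}Z_\pm'v_k$ does not depend on $k$. It therefore equals $\operatorname{tr}Z_\pm'/n$. The convex combination of $Z_+'$ and $Z_-'$ with zero trace is a certificate. It is strict because $X,Y\succ0$. ∎

## 5. Proof of Theorem 2(b)

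Assume $\psi<1$. Suppose $Z$ is a certificate with $|Z|=1$. Then $\operatorname{tr}Z=0$ and $r_k(LZL)+\beta=0$ for all $k$, where

$$\beta=\operatorname{tr}\big((L^2-I)Z\big)/\sqrt d.$$

On the event (12), $|\beta|\le K_0$ for a constant $K_0$, because $\|Z\|_*\le d$. Moreover,

$$\ell(Z,\beta)=\ell(Z-LZL,0)\le K\Lambda d^{-1/2}. \tag{18}$$

We show that no such pair has so small a loss. Fix a small $\kappa>0$.

**Step 1: small nuclear norm.** Let $\mathcal N$ be the set of pairs with $|Z|=1$, $\|Z\|_*\le\kappa d$ and $|\beta|\le K_0$. The second and fourth moments of $r_k$ give

$$\mathbb E|r_k(Z)+\beta|\ge\tfrac12\mathbb E|r_k(Z)|\ge c_0,$$

with $c_0>0$ absolute. Symmetrization and contraction give

$$\mathbb E\sup_{\mathcal N}|\ell-\mathbb E\ell|\le\frac Kn\Big(\kappa\sqrt d\;\mathbb E\Big\|\sum_k\varepsilon_k(g_kg_k^{\mathsf T}-I)\Big\|+\sqrt n\Big)\le K\kappa+o(1).$$

Indeed, given the signs, the matrix sum is a difference of two centered Wishart matrices, each of expected norm $O(\sqrt{nd})$. Hence $\min_{\mathcal N}\ell\ge c_0/2$ except with probability $K\kappa+o(1)$, where $K$ does not depend on $\kappa$.

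**Step 2: no large eigenvalues.** Let $\mathcal K$ be the compact convex set of pairs $(Z,\beta)$ with $Z\in\mathcal Q$ and

$$|Z|\le1,\quad\|Z\|\le d^{1/4},\quad\|Z\|_*\ge\kappa d/2,\quad|\operatorname{tr}Z|\le2d^{3/4},\quad|\beta|\le K_0.$$

On this set $|Z|\ge\kappa/2$. By (14) and (15), the normalized matrices $Z/\|Z\|_F$ form a set of width at most $(\sqrt\psi+o(1))\sqrt n$.

Fix a small $\delta>0$ and a set $I$ of $n-\lceil\delta n\rceil$ indices. Apply (F1) to these coordinates, after projecting out the constant vector. With probability at least $1-e^{-cn}$,

$$\sum_{k\in I}(\tilde r_k(Z)+\beta)^2\ge c\kappa^2n\quad\text{on }\mathcal K.$$

Here $c$ does not depend on $\delta$ once $\delta$ is small. For small enough $\delta$, a union bound gives this for all $I$ at once.

Choose $I$ to omit the largest values of $|\tilde r_k(Z)+\beta|$. The remaining values are at most $\tilde\ell/\delta$, so $c\kappa^2n\le n\tilde\ell^{\,2}/\delta$. Thus $\min_{\mathcal K}\tilde\ell$ is bounded away from zero w.h.p. By Lemma 5, for large $n$,

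$$\mathbb E\min_{\mathcal K}\ell\ge c_1,\qquad c_1=c_1(\kappa)>0. \tag{19}$$

**Step 3: adding a fixed spike.** A *spike* is a pair $(P,H)$ in which $P$ is a block-diagonal orthogonal projection of rank at most $\sqrt d$, and $H=PHP$ is symmetric with $|H|\le1$. Put

$$f(P,H)=\min\{\ell(H+Z',\beta):\ (Z',\beta)\in\mathcal K,\ Z'P=0\},$$

ignoring spikes for which this set is empty.

The offsets $r_k(H)$ are centered and depend only on $Pg_k$. The terms $r_k(Z')$ depend only on the independent vectors $(I-P)g_k$. The feasible set is convex, so $f$ is a convex function of the offsets. Jensen's inequality and (19) give $\mathbb Ef\ge c_1$.

On the convex set $\{\|G\|\le3\sqrt n\}$, the function $f$ is $12/\sqrt n$-Lipschitz in $G$. Indeed, replacing $G$ by $G'$ changes $\ell(Z,\beta)$ by at most

$$\frac{\|G-G'\|_F\,\|Z(G+G')\|_F}{n\sqrt d},$$

and here $|Z|\le2$. The complement of this set has probability at most $e^{-n/2}$, and always $f\le K\sqrt d\,(1+\|G\|^2/n)$. Composing $f$ with the projection onto the set thus changes its mean by $o(1)$. Gaussian concentration now gives, uniformly over spikes,

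$$\mathbb P\{f(P,H)\le c_1/2\}\le e^{-cn}. \tag{20}$$

**Step 4: all spikes.** A spike is specified by at most $\sqrt d$ unit vectors and as many eigenvalues, each of modulus at most $\sqrt d$. The spikes therefore have a $1/d$-net in Frobenius norm of cardinality $\exp(O(d^{3/2}\log d))=e^{o(n)}$. By (20), w.h.p. $f>c_1/2$ on the whole net.

Let $Z\in\mathcal Q$ satisfy $|Z|=1$, $\operatorname{tr}Z=0$ and $\|Z\|_*\ge\kappa d$, and let $|\beta|\le K_0$. Let $P$ be the spectral projection of $Z$ onto eigenvalues of modulus above $d^{1/4}$, and put $H=PZ$. Then $(P,H)$ is a spike and $\|H\|_*\le d^{3/4}$.

Take a nearest net point $(\hat P,\hat H)$ and set

$$Z'=(I-\hat P)(Z-H)(I-\hat P).$$

The matrix $Z'-(Z-H)$ has Frobenius norm at most $2d^{-1/2}$, and hence nuclear norm at most $2$. For large $n$ it follows that

$$(Z',\beta)\in\mathcal K,\qquad Z'\hat P=0,\qquad|Z-\hat H-Z'|\le3/d.$$

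Therefore $\ell(Z,\beta)\ge c_1/2-3\Lambda/d$.

By (13), $\Lambda d^{-1/2}\to0$ in probability. Steps 1 and 4 thus contradict (18), except with probability $K\kappa+o(1)$. Since $\kappa$ is arbitrary, w.h.p. there is no nonzero certificate. ∎

## 6. Proof of Proposition 4

An indistinguishable network with $n$ nodes has the same $n$ simple eigenvalues and the same residues. Up to signs, its modal vectors are $s_k^{1/2}b_k$ and $s_k^{-1/2}c_k$, where $s>0$ and

$$\Phi(s)=I,\qquad\Psi(1/s)=I. \tag{21}$$

Conversely, each positive solution of (21) defines such a network.

Suppose $n\le p(p+1)/2$. The vectors $c_k$ are distributed as a common invertible linear image of independent Gaussian vectors. Hence the matrices $c_kc_k^{\mathsf T}$ are almost surely linearly independent, and (21) forces $s=\mathbf1$.

Now suppose $n>D:=m(m+1)/2+p(p+1)/2$. The derivative of (21) at $s=\mathbf1$ is $\xi\mapsto(\Phi(\xi),-\Psi(\xi))$. It is onto for at least one family satisfying (8). To see this, take $D$ vectors of the forms $(b;0)$ and $(0;c)$ whose outer products span both blocks, set the other vectors to zero, and whiten each block. The families satisfying (8) form a connected analytic manifold, so the derivative is onto almost surely. The implicit function theorem then gives a positive solution of (21) with some $s_k\ne1$.

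Let $T=2n+1$. By controllability, choose an input $u$ that reaches $x(n)=q_k$ and vanishes afterwards. Its final output $y_{\rm f}=\lambda_k^{n+1}c_k$ is almost surely nonzero. Define a second input $z$ that vanishes before time $n$ and has

$$z(n+j)=a_jb_k\quad(0\le j\le n),\qquad\sum_ja_j\zeta^j=\prod_l(1-\lambda_l\zeta).$$

Under $z$, mode $i$ has the generating function

$$\sum_{j\ge0}x_i(n+1+j)\zeta^j=b_i^{\mathsf T}b_k\prod_{l\ne i}(1-\lambda_l\zeta).$$

This has degree below $n$, so $z$ produces zero final output. Let $M$ and $M'$ be the matrices of the state costs of the two networks, as quadratic forms in the input. Almost surely,

$$z^{\mathsf T}(M'-M)u=(s_k-1)\lambda_k\|b_k\|^2\prod_{l\ne k}(1-\lambda_l\lambda_k)\ne0.$$

Let $\mathcal C$ be the map from inputs to final outputs. Since $\mathcal Cu\ne0$, there is $W\succ0$ with $Wu=\mathcal C^{\mathsf T}\mathcal Cu$. Take $R=\tau W-M$, which is positive definite for large $\tau$. Then $(M+R)u$ is orthogonal to $\ker\mathcal C$, so $u$ solves (2) for the true network. However, $z^{\mathsf T}(M'+R)u\ne0$, so $u$ does not solve (2) for the other network. ∎
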